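# Threshold Scheduling for LLM Inference: A Short Proof of the WAIT and Nested WAIT Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In Large Language Model (LLM) inference, every running prompt holds a cache that grows with each generated token. Ao, Luo, Simchi-Levi and Wang introduced two threshold policies for this setting, WAIT and Nested WAIT. Their guarantee is a throughput gap of $O(1/H)$ from the fluid benchmark over a horizon $H$, with bounded mean delay. We give a shorter, self-contained proof under the assumptions used in their analysis: Poisson arrivals, thresholds strictly above the load, and memory for one full batch. For Nested WAIT, the guarantee concerns the run without eviction, and we recover their logarithmic memory buffer, which prevents overflow with high probability. A single induction replaces the couplings, random-walk identities, moment bound and martingale of the original argument.

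## 1 Introduction

An LLM server gains efficiency by processing many prompts together, but their Key-Value (KV) caches compete for a fixed amount of memory. The policies of Ao et al. [2025a] manage this conflict by releasing prompts in groups of fixed size. WAIT uses known output lengths, while Nested WAIT learns a prompt's length only as decoding proceeds. Theorems 4.1 and 5.1 of that paper state their asymptotic optimality.

The original proofs compare each queue with an auxiliary Lindley process, and use separate tools for means, tails and critical load. We work with the actual queues. When observed at suitable moments, each of them satisfies

$$Q_{r+1}\le Q_r-n\,\mathbf 1\{Q_r\ge n\}+Y_r,\qquad Y_r\text{ independent of }Q_r, \tag{1}$$

where $n$ is its threshold. A classical induction, due in its queueing form to Kingman [1970], turns (1) into a tail bound. All the guarantees follow from that bound.

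**Contributions:**

- **WAIT:** We obtain (1) by observing a queue on a deterministic time grid, which removes random batch lengths and idle periods from the analysis. Given memory for a full batch, the throughput gap is $O(1/H)$ for strict thresholds and $O(H^{-1/2})$ when equality is allowed.
- **Nested WAIT:** Under strict thresholds, the same tail bound gives the throughput and delay guarantees of the eviction-free run. It also gives the overflow guarantee, with the original buffer constants.
- **Finite horizons:** The bounds are explicit and hold for every deterministic horizon in clock time.

Appendix A discusses earlier work and compares the proofs. The complete argument for both theorems is in Appendices C, D and F.

## 2 Model

We use the model of Ao et al. [2025a]. A single GPU with memory capacity $C$ starts empty. Prompts of type $j\in\{1,\dots,m\}$ have input length $l_j$ and output length $l'_j$. They arrive in independent Poisson streams of rates $\lambda_j>0$, with total rate $\Lambda$.

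A type-$j$ prompt runs stages $s=0,\dots,l'_j$, one per batch that contains it. It needs no memory before stage $0$. It occupies $l_j+s$ units from the start of stage $s$ until it starts its next stage or finishes. A batch lasts $d_0+d_1\cdot(\text{memory of its prompts})$, where $d_0>0$ and $d_1\ge0$. All processes are right-continuous.

**Cohorts:** Both policies are built from *segments*. A segment consists of an interval of stages, an entry queue and a positive integer threshold $n$. A batch that *serves* the segment removes the $n$ oldest prompts from the queue, forming a *cohort*. It then runs one stage for this cohort and for every cohort already in the segment.

Each service creates one cohort and advances all cohorts together, so

$$\text{each stage of a segment holds at most one cohort.} \tag{2}$$

In particular, the original rule of selecting up to $n$ prompts at each stage selects exactly these cohorts.

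**Metrics:** Over $[0,H]$, **Throughput** is the sum of $l'_j+1$ over completed prompts, divided by $H$. **Latency** and **TTFT** (time to first token) are averages over completed prompts, taken to be zero if there are none. Lemma 3.1 and Proposition B.2 also cover averages that include unfinished prompts.

**Heavy-traffic scaling:** In system $\zeta$, arrival rates are multiplied by $\zeta$ and $d_0,d_1$ are divided by $\zeta$, with thresholds fixed. Metrics are expressed in the time unit of the unscaled system. Running system $\zeta$ until time $T$ is therefore the same as running the unscaled system until

$$H=\zeta T.$$

The original theorem displays only the scaling of arrivals. Service must speed up too for the threshold conditions to persist, and the original proofs do this by replacing $S$ batches with $\zeta S$.

## 3 Fluid Benchmark and Backlog

The fluid benchmark is the rate at which work arrives:

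$$\textbf{Throughput}^*=\sum_j\lambda_j(l'_j+1).$$

Let $A(t)$ count arrivals up to time $t$. The *backlog* $X(t)$ is the number of these prompts that are unfinished at time $t$.

**Lemma 3.1.** *If a policy satisfies $\mathbb E X(t)\le K$ for all $t\le H$, then*

$$0\le\textbf{Throughput}^*-\mathbb E[\textbf{Throughput}]\le\frac{(1+\max_jl'_j)K}{H},$$

$$\mathbb E[\textbf{Latency}],\ \mathbb E[\textbf{TTFT}]\le\frac{6K+16}{\Lambda}. \tag{3}$$

*The delay bounds remain true if any unfinished prompts are added to the averages, with their delays cut off at time $H$.*

The proof is in Appendix F.1. The order $1/H$ cannot be improved. Prompts arriving in the last $d_0$ time units cannot finish, so every policy has a gap of at least $d_0\textbf{Throughput}^*/H$ when $H\ge d_0$.

## 4 WAIT for Known Output Lengths

WAIT gives type $j$ its own segment, with stages $0,\dots,l'_j$ and threshold $n_j$.

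**Algorithm 1: WAIT**

```
Whenever the GPU is free and some queue j holds at least n_j prompts:
    start a batch serving every segment whose queue meets its threshold
```

The memory and duration of a full batch are

$$M^\pi=\sum_jn_jw_j,\qquad \Delta=d_0+d_1M^\pi,\qquad\text{where } w_j=(l'_j+1)(l_j+l'_j/2).$$

**Theorem 4.1 (WAIT).** *Suppose $C\ge M^\pi$. Then WAIT never exceeds the memory capacity, and the following hold.*

*(a) If $\lambda_j\Delta<n_j$ for every $j$, then (3) holds with*

$$K=\sum_j\Big(n_j(l'_j+3)+\frac{n_j}{n_j-\lambda_j\Delta}\Big).$$

*Hence the throughput gap is $O((\zeta T)^{-1})$, and expected latency and TTFT are $O(1)$.*

*(b) If only $\lambda_j\Delta\le n_j$ for every $j$, then (3) holds with*

$$K=\sum_j\Big(n_j(l'_j+3)+2\sqrt{n_j\lceil H/\Delta\rceil}\Big).$$

*Hence the gap is $O((\zeta T)^{-1/2})$, and the expected delays are $O((\zeta T)^{1/2})$.*

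The proof is in Appendix C. It rests on the fact that a queue which meets its threshold is served within time $\Delta$.

**The memory hypothesis:** Put $\rho=d_1\sum_j\lambda_jw_j$ and suppose $\rho<1$. The original statement asks for capacity above the fluid level $M^*=d_0\sum_j\lambda_jw_j/(1-\rho)$, whereas its proof allots capacity $M^\pi$ to the policy.

We follow the proof, because $C>M^*$ alone does not suffice. Take one type with $l_1=1$ and $l'_1=2$, and let $C=3$. For small $\lambda_1$ we have $M^*<C$, yet the third batch of WAIT needs $6n_1$ units.

**Threshold selection:** Suitable thresholds exist once $C$ exceeds $M^*$ by a rounding term. Let $w=\sum_jw_j$ and $D=(d_0+d_1w)/(1-\rho)$, and choose $n_j=\lfloor\lambda_jD\rfloor+1$. Then

$$M^\pi\le D\sum_j\lambda_jw_j+w=M^*+\frac{w}{1-\rho},\qquad \Delta\le d_0+\rho D+d_1w=D<\frac{n_j}{\lambda_j}.$$

## 5 Nested WAIT for Unknown Output Lengths

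As in the original analysis, prompts now share an input length $l$, and $l'_1<\dots<l'_m$. Segment $k$ has threshold $n_k$ and stages $I_k$, where

$$I_1=\{0,\dots,l'_1\},\qquad I_k=\{l'_{k-1}+1,\dots,l'_k\}\quad(k\ge2).$$

All arrivals join queue $1$. When a cohort leaves segment $k$, its type-$k$ members finish. The others keep their caches and join queue $k+1$.

**Algorithm 2: Nested WAIT**

```
Whenever the GPU is free and queue 1 holds at least n_1 prompts:
    let i be the largest index such that queues 1,...,i meet their thresholds
    start a batch serving segments 1,...,i
```

The memory and duration of a full batch are now

$$M^\pi=\sum_kn_k\sum_{s\in I_k}(l+s),\qquad \Delta=d_0+d_1M^\pi.$$

Write $\Lambda_k=\sum_{j\ge k}\lambda_j$ and $p_k=\Lambda_k/\Lambda_{k-1}$. The threshold conditions are

$$\Lambda\Delta<n_1,\qquad p_kn_{k-1}<n_k\quad(2\le k\le m). \tag{4}$$

For $k\ge2$, let $\theta_k>0$ be any number satisfying

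$$e^{-\theta_kn_k}(1-p_k+p_ke^{\theta_k})^{n_{k-1}}\le1. \tag{5}$$

The original paper takes the positive root of the corresponding equation. The explicit value $\theta_k=8(n_k-p_kn_{k-1})/n_{k-1}$ is also admissible. This follows from the inequality $1-p+pe^\theta\le e^{p\theta+\theta^2/8}$, valid for $p\in[0,1]$ and real $\theta$ [Hoeffding, 1963].

Let $S$ be a deterministic integer bound on the number of batches started in $[0,H]$, such as $\lfloor H/d_0\rfloor+1$.

**Theorem 5.1 (Nested WAIT).** *Assume (4).*

*(a) Nested WAIT, run without eviction, satisfies (3) with*

$$K=\sum_{k=1}^mn_k\Big(|I_k|+2+\frac1{n_1-\Lambda\Delta}\Big)+\sum_{k=2}^m\Big(2n_k+\frac1{\theta_k}\Big).$$

*Hence the throughput gap is $O((\zeta T)^{-1})$, and expected latency and TTFT are $O(1)$.*

*(b) Let $\delta\in(0,1)$ and suppose*

$$C\ge M^\pi+\sum_{k=2}^m(l+l'_{k-1})\Big(n_k+\frac1{\theta_k}\ln\frac{(m-1)S}{\delta}\Big). \tag{6}$$

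*Then, with probability at least $1-\delta$, memory use is at most $C$ throughout $[0,H]$.*

*(c) Under (6), the system with capacity $C$ satisfies (3) with $K+\delta\Lambda H$ in place of $K$, whatever it does from the first overflow onward. The rates in (a) therefore persist when $\delta\le1/H$.*

The proof is in Appendix D. The first inequality in (4) is used in Appendix D of Ao et al. [2025a], although their theorem does not display it. Condition (6) is the one derived at the end of that appendix. There $M^\pi$ is defined as peak batch memory, and we use the exact sum for this quantity in place of the printed closed form.

## 6 Conclusion

Under the stated threshold and memory conditions, the guarantees for both policies follow from recursion (1). Queues of new arrivals satisfy it on a time grid. Queues between segments satisfy it at the services of the preceding segment.

**Future directions:** The proof uses batch durations only through upper and lower bounds, so it may be useful for other timing models. Thresholds that adapt to the observed traffic would require a further argument.

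## A Related Work

### A.1 Comparison with the Original Proofs

The closest earlier proofs are in Appendices C, D and F of Ao et al. [2025a], and we know of no simpler ones. A longer version [Ao et al., 2025b] also models eviction explicitly. Our comparison and numbering refer only to the former paper.

| Task | Original argument | This paper |
|---|---|---|
| Reduction to a tractable queue | Three couplings (Lemmas C.2, C.6, D.1) | Recursion (1) for the actual queue |
| Mean under strict thresholds | Kingman's moment bound | Our Lemma C.1 |
| Mean at critical load | Running maxima and a Spitzer-type identity (Lemmas C.3–C.5) | Our Lemma C.1 |
| Overflow probability | A martingale, Doob's inequality and a root analysis (Lemma D.2) | Our Lemma C.1 |

The original estimates are indexed by batch number. Passing to clock time needs care, since long queues between segments produce longer batches. Equation (9) below supplies this step. Our constants for mean queue lengths are larger than those from Kingman's moment bound, but the orders and the memory buffer are unchanged.

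### A.2 Sources of the Ideas

The policies, the binomial description of the queues between segments, the exponent in (5) and the union bound for memory are due to Ao et al. [2025a]. The exponential tail bound goes back to Lundberg's inequality in risk theory and to Kingman [1964]. Lemma C.1 adapts its inductive proof [Kingman, 1970], and we claim no novelty for that method.

Describing a server by the service it guarantees in a time window is familiar from network calculus [Cruz, 1991]. Lemma 3.1 uses the area argument behind Little's law [Little, 1961]. Our contribution is the reduction of both theorems to these elementary facts.

### A.3 Recent Work on LLM Scheduling

- Dai et al. [2025] study throughput optimality of work-conserving schedulers.
- Nie et al. [2026] analyze stability under a KV cache constraint.
- Dong and Cao [2026] prove stability for a slotted policy that caps admissions. Their memory condition for known lengths also sums over the stages of a full pipeline.
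- Katageri et al. [2026] adapt the WAIT thresholds to bursty traffic and evaluate the result by simulation.

## B Extensions

The main theorems do not depend on this appendix. Its proofs are in Appendix E.

**Proposition B.1 (Varying rates and coarser segments).** *Theorem 5.1 remains true under either of the following changes.*

*(i) The rates are deterministic functions of time, with $\Lambda(t)$ bounded away from zero. Condition (4) is replaced by*

$$\int_t^{t+\Delta}\Lambda(u)\,du\le\mu<n_1,\qquad\Lambda_k(t)\le p_k\Lambda_{k-1}(t)\qquad\text{for all }t\ge0,$$

*for constants $\mu$ and $p_k\le1$ with $p_kn_{k-1}<n_k$. Here $\mu$ replaces $\Lambda\Delta$ in $K$. The benchmark, (3) and part (c) use rates averaged over $[0,H]$.*

*(ii) The stages are divided into $L$ arbitrary consecutive intervals. Here $L$ replaces $m$, the last stage of $I_{k-1}$ replaces $l'_{k-1}$, and $\Lambda_k$ is the rate of prompts that need segment $k$.*

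**Proposition B.2 (Prompts finishing after the horizon).** *In Theorems 4.1(a) and 5.1(a), let arrivals continue after $H$, and follow every prompt that arrived by $H$ until it finishes. The expected average latency of these prompts is $O(1)$.*

## C Proof of Theorem 4.1

We use two lemmas, proved in Appendices F.2 and F.3.

**Lemma C.1 (Threshold queue).** *Let $n,\theta>0$ and $\gamma\ge0$. Suppose $Q_0=0$, and that (1) holds with $\mathbb Ee^{\theta(Y_r-n)}\le e^\gamma$ for every $r$. Then, for all $r$ and all real $x$,*

$$\mathbb P(Q_r>2n+x)\le e^{r\gamma-\theta x},\qquad\mathbb EQ_r\le2n+\frac{1+r\gamma}{\theta}.$$

**Lemma C.2 (Queue of new arrivals).** *Let $Q(t)$ be a queue of new arrivals under either policy, with threshold $n$. Suppose every batch lasts at most $\Delta$, and the queue receives at most $\mu\le n$ arrivals in expectation in any interval of length $\Delta$. Then*

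$$\mathbb EQ(t)\le2n+2\sqrt{n\lceil t/\Delta\rceil}.$$

*If $\mu<n$, then also*

$$\mathbb P(Q(t)>2n+x)\le e^{-(1-\mu/n)x},\qquad\mathbb EQ(t)\le2n+\frac n{n-\mu}.$$

**Proof of the theorem.** By (2), memory use is at most $\sum_jn_j\sum_{s=0}^{l'_j}(l_j+s)=M^\pi$. Hence there is no overflow, and every batch lasts at most $\Delta$.

Let $Q_j(t)$ be the length of queue $j$. Again by (2),

$$X(t)\le\sum_j\big(Q_j(t)+n_j(l'_j+1)\big).$$

Apply Lemma C.2 to each queue with $\mu=\lambda_j\Delta$, and then apply Lemma 3.1. ∎

## D Proof of Theorem 5.1

Consider the run without eviction. By (2), every batch lasts at most $\Delta$. Lemma C.2 therefore bounds the length $Q_1(t)$ of queue $1$:

$$\mathbb EQ_1(t)\le2n_1+\frac{n_1}{n_1-\Lambda\Delta}. \tag{7}$$

**Queues between segments.** Number the prompts in order of arrival. Their types $J_1,J_2,\dots$ are i.i.d. and independent of the arrival times. Batch $b$ admits prompts $(b-1)n_1+1,\dots,bn_1$, so the contents of successive batches depend only on the types. For $k\ge2$, let $W_k(b)$ be the length of queue $k$ just after batch $b$ ends, with $W_k(0)=0$.

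Fix $k\ge2$. Condition on the arrival times and on all the values $\min\{J_i,k-1\}$. Whether a segment is served does not depend on later segments. The conditioning therefore determines which batches serve segment $k-1$, and which prompts form its cohorts. It leaves the members of those cohorts continuing to queue $k$ independently, each with probability $p_k$.

Queue $k$ changes only in batches that serve segment $k-1$. In such a batch, it loses $n_k$ prompts exactly when it holds at least $n_k$. It then gains the continuing members of the departing cohort, if there is one.

Along these batches, queue $k$ thus satisfies (1) with $n=n_k$. The inputs $Y_r$ come from disjoint cohorts, so they are conditionally independent. Each is either zero or $\mathrm{Binomial}(n_{k-1},p_k)$. By (5), Lemma C.1 applies with $\theta=\theta_k$ and $\gamma=0$.

The number of such batches among the first $b$ is fixed by the conditioning. Averaging over the values $\min\{J_i,k-1\}$ gives, for every $b$ and conditionally on the arrival times,

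$$\mathbb P(W_k(b)>2n_k+x)\le e^{-\theta_kx},\qquad\mathbb EW_k(b)\le2n_k+\frac1{\theta_k}. \tag{8}$$

**Part (a).** Fix $t$. Let $\beta$ be the number of batches started by time $t$, and put $B=\lfloor A(t)/n_1\rfloor$. Since $Q_1(t)=A(t)-n_1\beta$, we have $0\le B-\beta\le Q_1(t)/n_1$.

At time $t$, queue $k$ holds at most $W_k(\beta)$ prompts. A batch removes at most $n_k$ prompts from this queue, so

$$W_k(\beta)\le W_k(B)+n_k(B-\beta)\le W_k(B)+\frac{n_k}{n_1}Q_1(t). \tag{9}$$

Adding the prompts in queue $1$ and in cohorts gives

$$X(t)\le\sum_{k=1}^mn_k\Big(|I_k|+\frac{Q_1(t)}{n_1}\Big)+\sum_{k=2}^mW_k(B). \tag{10}$$

The index $B$ depends only on the arrival times, so (8) applies to $W_k(B)$. Together with (7), this gives $\mathbb EX(t)\le K$. Lemma 3.1 completes part (a).

**Part (b).** Reserve $n_k(l+s)$ units for each stage $s\in I_k$. These reservations total $M^\pi$.

When batch $b+1$ is formed, charge each existing cohort to its next stage. Charge up to $n_k$ oldest prompts of queue $k$ to the first stage of $I_k$. By (2), the reservations cover all these prompts, whether or not they run.

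The remaining prompts in queue $k\ge2$ hold $l+l'_{k-1}$ units each, and those in queue $1$ hold none. Until the following batch starts, memory use is therefore at most

$$M^\pi+\sum_{k=2}^m(l+l'_{k-1})\big(W_k(b)-n_k\big)^+.$$

Apply (8) with $x=\theta_k^{-1}\ln((m-1)S/\delta)$, and take a union bound over $2\le k\le m$ and $0\le b<S$. The displayed quantity is then at most the right side of (6) for all $b<S$, except on an event $F$ of probability at most $\delta$. This probability bound also holds conditionally on the arrival times.

**Part (c).** Outside $F$, the system with capacity $C$ agrees with the eviction-free run on $[0,H]$. On $F$, its backlog is at most $A(H)$. Its expected backlog is thus at most $K+\mathbb E[A(H)\mathbf 1_F]\le K+\delta\Lambda H$, and Lemma 3.1 applies. ∎

## E Proofs of the Extensions

**Proof of Proposition B.1.** In case (i), Lemma C.2 applies as stated. The proof of Lemma 3.1 is unchanged, since $A(H)$ is still Poisson. Given the arrival times, the types are independent, and each continuation probability in Appendix D is at most $p_k$. Smaller probabilities only reduce $\mathbb Ee^{\theta_kY_r}$, so (8) holds. The rest of the proof is unchanged.

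In case (ii), let $J_i$ be the last segment that prompt $i$ needs. A prompt finishing inside a segment leaves its cohort early. This can only reduce memory use and batch duration, and it affects no queue length at any batch number. Appendix D applies with $Y_r$ counting the original members of the departing cohort that have $J_i\ge k$. ∎

**Proof of Proposition B.2.** By Lemma 3.1, it suffices to bound the expected total time that these prompts spend in the system after $H$. The tail bounds in Lemma C.2 and (8), with the backlog bounds in Appendix C and (10), give $\sup_t\mathbb EX(t)^6<\infty$.

Let $N$ count type-$j$ arrivals in $(H,H+u]$. Prompts of one type finish in arrival order. If a type-$j$ prompt that arrived by $H$ remains at time $H+u$, then $X(H+u)\ge N+1$. The number of such prompts is therefore at most $X(H+u)^3/(N+1)^2$.

Since $N$ is Poisson,

$$\mathbb E(N+1)^{-4}\le24\,\mathbb E\frac1{(N+1)(N+2)(N+3)(N+4)}\le\frac{24}{(\lambda_ju)^4}.$$

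By Cauchy–Schwarz, the expected number of such prompts is $O(\min\{1,u^{-2}\})$, uniformly in $H$. Integrate over $u>0$ and sum over $j$. ∎

## F Proof of Lemmas

### F.1 Proof of Lemma 3.1

The expected work arriving by time $H$ is $H\cdot\textbf{Throughput}^*$. The part belonging to unfinished prompts lies between $0$ and $(1+\max_jl'_j)X(H)$. This proves the throughput bounds.

All delays accumulated by time $H$ sum to at most $\int_0^HX(t)\,dt$. If at least $\Lambda H/2$ prompts finish, each average in the lemma is at most $\frac2{\Lambda H}\int_0^HX(t)\,dt$. This case contributes at most $2K/\Lambda$ to the expectation.

Otherwise the average is at most $H$, and either $A(H)<3\Lambda H/4$ or $X(H)>\Lambda H/4$. By the inequalities of Chebyshev and Markov, this case has probability at most $(16+4K)/(\Lambda H)$. It contributes at most $(16+4K)/\Lambda$. ∎

### F.2 Proof of Lemma C.1

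Put $Z_r=\max\{Q_r,2n\}$. Whether or not $Q_r\ge n$, recursion (1) gives $Q_{r+1}\le Z_r+Y_r-n$.

The tail bound holds for $r=0$. If it holds for $Q_r$, it also holds for $Z_r$: for $x\ge0$ the two events coincide, and for $x<0$ the bound exceeds $1$. Conditioning on $Y_r$ now gives

$$\mathbb P(Q_{r+1}>2n+x)\le\mathbb P\big(Z_r>2n+x-(Y_r-n)\big)\le e^{r\gamma-\theta x}\,\mathbb Ee^{\theta(Y_r-n)}\le e^{(r+1)\gamma-\theta x}.$$

Finally,

$$\mathbb EQ_r\le2n+\int_0^\infty\min\{1,e^{r\gamma-\theta x}\}\,dx=2n+\frac{1+r\gamma}\theta.\qquad∎$$

### F.3 Proof of Lemma C.2

If $Q(u)\ge n$, the GPU must be busy at time $u$. Its batch ends in $(u,u+\Delta]$, and the next batch starts at once and removes $n$ prompts from the queue. Hence, for every $u$,

$$Q(u+\Delta)\le Q(u)-n\,\mathbf 1\{Q(u)\ge n\}+Y,$$

where $Y$ counts the queue's arrivals in $(u,u+\Delta]$. This count is Poisson with mean at most $\mu$, and is independent of $Q(u)$.

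Fix $t>0$ and put $R=\lceil t/\Delta\rceil$. Regard the system as empty before time $0$. Then $Q_r=Q(t-(R-r)\Delta)$ satisfies (1), with $Q_0=0$ and $Q_R=Q(t)$.

For $0<\theta\le1$, the inequality $e^\theta-1\le\theta+\theta^2$ gives

$$\ln\mathbb Ee^{\theta(Y-n)}\le\mu(e^\theta-1)-n\theta\le n\theta^2-(n-\mu)\theta.$$

For the first assertion, apply Lemma C.1 with $\theta=(nR)^{-1/2}$ and $\gamma=1/R$. When $\mu<n$, apply it with $\theta=1-\mu/n$ and $\gamma=0$. ∎
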